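\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{example}{Example}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ta}{\widetilde{a}}
\newcommand{\tx}{\widetilde{x}}

\begin{document}

\title{A Short Proof that Gabor Scattering Measurements Determine Sparse Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hybrid scattering transform of Perlmutter, He, Iwen, and Hirn turns a
signal into a train of spikes and then records $L^p$ norms of its convolutions
with Gabor filters. Their main result is that, for integer $p$, these norms
determine a collision-free spike train up to the natural symmetries: one
generic frequency reveals the distances between the spikes, and $p+2$ or
$4p+2$ random frequencies, according to the parity of $p$, reveal the
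amplitudes. We give a short proof of both statements from a telescoping sum,
the identity theorem, and Rolle's theorem. The proof is valid for every real
$p>0$. It needs only three frequencies for the amplitudes, and these can be
written down explicitly.
\end{abstract}

\section{Introduction}\label{sec:intro}

Mallat's scattering transform \cite{Mallat} models a convolutional neural
network by a cascade of fixed filters and nonlinearities. Because nothing in it
is learned, one can ask precisely how much of the input survives in the output.
Perlmutter, He, Iwen, and Hirn \cite{PHIH} studied this question for a network
with two layers. The first layer, a wavelet filter followed by max pooling,
reduces a piecewise polynomial to a sparse signal
\begin{equation}\label{eq:signal}
x(t)=\sum_{j=1}^k a_j\delta_{v_j}(t),\qquad v_1<\dots<v_k.
\end{equation}
Their main theorems concern the second layer, and they apply to signals of this
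form with arbitrary nonzero real amplitudes $a=(a_1,\dots,a_k)$. Our purpose is
to prove those theorems more simply.

The second layer uses the Gabor filters
$g_{s,\xi}(t)=1_{[0,s]}(t)e^{\ii\xi t}$, with scale $s>0$ and frequency
$\xi\in\mathbb{R}$, to form the measurements
\begin{equation*}
f_\xi(s)=f_\xi[x](s)\coloneqq\|g_{s,\xi}\star x\|_p^p .
\end{equation*}
(The $p$-th power is omitted in the introduction of \cite{PHIH} but is used in
its proofs. It is needed for piecewise linearity even when $k=1$.) We write
$\partial_s^2f_\xi(d)$ for the jump in the slope of $f_\xi$ at $d>0$, and we
call $d$ a singularity if this jump is nonzero.

Put $\Delta_{i,j}=v_j-v_i$ and $\D(x)=\{\Delta_{i,j}:i<j\}$. The signal is
\emph{collision free} if the $\binom k2$ distances $\Delta_{i,j}$, $i<j$, are
distinct. The first result says that one frequency is enough to see all of
them. It contains \cite[Theorem 2]{PHIH}, where $p$ is a positive integer and
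the exceptional set has measure zero.

\begin{thm}\label{thm:support}
Let $p>0$ and let $x$ be collision free. Then $f_\xi$ is piecewise linear for
every $\xi$. For all but countably many $\xi$, its set of singularities equals
$\D(x)$.
\end{thm}

We say that $\D(x)$ \emph{determines the support} if every $k$-point set with
this set of distances is obtained from $\{v_1,\dots,v_k\}$ by a translation and
possibly a reflection. This is a standing assumption in \cite{PHIH}. It is
secured there by a theorem of Bekir and Golomb \cite{BG} (see also
\cite[Theorem 1]{RCLV}): if $x$ is collision free and
$\D(x)\subset h\mathbb{Z}$ for some $h>0$, then $\D(x)$ determines the support,
unless $k=6$ and the support is congruent to one of
\begin{gather*}
\{0,\,u,\,w-2u,\,2w-2u,\,2w,\,3w-u\},\\
\{0,\,u,\,2u+w,\,u+2w,\,2w-u,\,3w-u\}
\end{gather*}
for some real $u,w$. We keep the assumption, which cannot be dropped (see
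Example~\ref{ex:homometric}), and make no other use of \cite{BG}. The second
result recovers the amplitudes.

\begin{thm}\label{thm:heights}
Let $p>0$, let $x$ be collision free, and assume that $\D(x)$ determines the
support. Suppose that the numbers
\begin{equation}\label{eq:freq}
|\cos(\xi_\ell d)|,\qquad \ell\in\{1,2,3\},\quad d\in\D(x),
\end{equation}
are pairwise distinct. This holds almost surely if $\xi_1,\xi_2,\xi_3$ are
independent standard normal variables.

Let $\tx$ be a signal of the form \eqref{eq:signal} with amplitudes
$\ta=(\ta_1,\dots,\ta_k)$, such that $\D(\tx)=\D(x)$, $\|\ta\|_p=\|a\|_p$, and
\begin{equation*}
\partial_s^2f_{\xi_\ell}[\tx](d)=\partial_s^2f_{\xi_\ell}[x](d)
\end{equation*}
for all $d\in\D(x)$ and $\ell\in\{1,2,3\}$. Then $\tx$ equals $x$ up to
translation, reflection, and global sign.
\end{thm}

This contains \cite[Theorem 3]{PHIH}, which asks for at least $p+2$ random
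frequencies when $p$ is an even integer and at least $4p+2$ when $p$ is an odd
integer. Our condition on the frequencies involves neither $p$ nor the
amplitudes.

The only earlier proof known to us is the one in \cite{PHIH}, and we owe our
outline to it. The coefficients $c_{i,j}$ below come from that paper. So do the
observation that the longest block of spikes dominates $c_{i,j}$, and the plan
of comparing neighboring spikes first and then removing an alternating
ambiguity. There the plan is carried out with four lemmas on exponential
polynomials. Three of them clear absolute values by repeated squaring and then
track coefficients. Even and odd $p$ are handled separately, and one random
frequency is held in reserve for the last step.

Here the powers are never expanded or cleared. Letting the frequency tend to
$\ii\infty$ exposes the dominant term, which gives Theorem~\ref{thm:support}.
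A single differentiation makes the equation for neighboring spikes linear. The
alternating ambiguity is then tested on four consecutive spikes, where $p$
drops out of the equation. The tools are classical: inclusion--exclusion on
intervals \cite{Rota}, the confinement of the zeros of an exponential sum to a
strip \cite{Langer}, and zero counting by Rolle's theorem in the manner of
Laguerre \cite{Laguerre}. For $p=2$ we recover amplitudes from their pairwise
products, as is usual in sparse phase retrieval (cf.\ \cite{RCLV}). What we
need of these tools is proved below.

\section{Power Spectra of Blocks}\label{sec:blocks}

We now fix notation and state two lemmas, whose proofs are in
Section~\ref{sec:lemmas}. Throughout, $q=p/2$. To the block of spikes
$m,\dots,n$ we attach its power spectrum
\begin{equation}\label{eq:P}
P_{m,n}(\xi)\coloneqq\Big|\sum_{r=m}^n a_re^{-\ii\xi v_r}\Big|^2
=\sum_{r,r'=m}^n a_ra_{r'}e^{\ii\xi(v_r-v_{r'})},
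\end{equation}
with $P_{m,n}=0$ when $m>n$. For $i\le j$, let
\begin{equation}\label{eq:c}
c_{i,j}\coloneqq P_{i,j}^q-P_{i+1,j}^q-P_{i,j-1}^q+P_{i+1,j-1}^q .
\end{equation}
Thus $c_{i,i}=|a_i|^p$. The sum of \eqref{eq:c} over $j=i,\dots,n$ telescopes
to $P_{i,n}^q-P_{i+1,n}^q$. Summing this over $i=m,\dots,n$ gives
\begin{equation}\label{eq:telescope}
P_{m,n}^q=\sum_{m\le i\le j\le n}c_{i,j}.
\end{equation}
When $p=2$ and $i<j$, the only terms of \eqref{eq:P} that survive in
\eqref{eq:c} are those with $\{r,r'\}=\{i,j\}$, so that
\begin{equation}\label{eq:p2}
c_{i,j}(\xi)=2a_ia_j\cos(\xi\Delta_{i,j}).
\end{equation}

\begin{lem}\label{lem:zeros}
For $i<j$, the function $c_{i,j}$ has at most countably many real zeros.
\end{lem}

\begin{lem}\label{lem:rolle}
Let $q>0$, $q\ne1$, and let $U,V$ be nonconstant affine functions that are
nonnegative on $[-1,1]$. If $U^q-V^q$ takes the same value at three distinct
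points of $[-1,1]$, then $U=V$.
\end{lem}

\section{The Proof of Theorem \ref{thm:support}}

We begin with a closed formula for the measurements. It is an integrated form
of \cite[Theorem 4]{PHIH}, and it allows collisions. We write
$u_+=\max\{u,0\}$.

\begin{thm}\label{thm:ramp}
For every signal \eqref{eq:signal}, every $p>0$, and every $\xi\in\mathbb{R}$,
\begin{equation}\label{eq:ramp}
f_\xi(s)=\sum_{i\le j}c_{i,j}(\xi)\,(s-\Delta_{i,j})_+ .
\end{equation}
\end{thm}

\begin{proof}
Fix $t$. The spikes lying in $[t-s,t]$ form a block $m,\dots,n$, possibly
empty, and $|g_{s,\xi}\star x(t)|^p=P_{m,n}(\xi)^q$. Indices $i\le j$ both
belong to this block exactly when $v_j\le t\le v_i+s$. Hence, by
\eqref{eq:telescope},
\begin{equation*}
|g_{s,\xi}\star x(t)|^p=\sum_{i\le j}c_{i,j}(\xi)\,1_{\{v_j\le t\le v_i+s\}} .
\end{equation*}
Integrating in $t$ gives \eqref{eq:ramp}.
\end{proof}

The formula shows that $f_\xi$ is unchanged by translations, sign changes, and
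reflections of $x$. Indeed, the first two preserve every $\Delta_{i,j}$ and
$P_{i,j}$, and the third only relabels $(i,j)$ as $(k+1-j,k+1-i)$. It also
explains the assumption on the support in Theorem~\ref{thm:heights}.

\begin{example}\label{ex:homometric}
Let $p=2$ and let $x$ be collision free with all $a_j=1$. By \eqref{eq:p2} and
\eqref{eq:ramp}, $f_\xi$ depends on $x$ only through $\D(x)$. So no choice of
frequencies distinguishes Bloom's sets $\{0,1,4,10,12,17\}$ and
$\{0,1,8,11,13,17\}$, which have the same distances (see \cite{RCLV}).
\end{example}

\begin{proof}[Proof of Theorem \ref{thm:support}]
By \eqref{eq:ramp}, $f_\xi$ is piecewise linear and its singularities lie in
$\D(x)$. Since there are no collisions, its slope jumps by exactly
$c_{i,j}(\xi)$ at $\Delta_{i,j}$, for $i<j$. By Lemma~\ref{lem:zeros}, these
finitely many jumps are all nonzero outside a countable set of $\xi$.
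\end{proof}

\section{The Proof of Theorem \ref{thm:heights}}

\begin{proof}
Two of the numbers \eqref{eq:freq} coincide only if
\begin{equation}\label{eq:bad}
\xi_\ell d\pm\xi_{\ell'}d'\in\pi\mathbb{Z}
\quad\text{for some }(\ell,d)\ne(\ell',d').
\end{equation}
This places $(\xi_1,\xi_2,\xi_3)$ in a countable union of planes, which has
Gaussian measure zero.

We turn to uniqueness. The case $k=1$ follows from the equality of norms, so
let $k\ge2$. After translating and possibly reflecting $\tx$, we may assume
that it has the same support as $x$. Quantities attached to $\tx$ will carry a
tilde. By \eqref{eq:ramp}, the hypothesis says that
$c_{i,j}(\xi_\ell)=\widetilde c_{i,j}(\xi_\ell)$ for all $i<j$ and all $\ell$.
Therefore \eqref{eq:telescope} gives
\begin{equation}\label{eq:key}
P_{m,n}(\xi_\ell)^q-\widetilde P_{m,n}(\xi_\ell)^q
=\sum_{r=m}^n\big(|a_r|^p-|\ta_r|^p\big).
\end{equation}
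We apply this to blocks of two spikes and then to a block of four.

\emph{Two spikes.} We claim that for $1\le i<k$,
\begin{equation}\label{eq:pairs}
a_i^2+a_{i+1}^2=\ta_i^2+\ta_{i+1}^2,\qquad a_ia_{i+1}=\ta_i\ta_{i+1}.
\end{equation}
Let $U(t)=a_i^2+a_{i+1}^2+2a_ia_{i+1}t$, and define $V$ in the same way from
$\ta$. By \eqref{eq:key} with $(m,n)=(i,i+1)$, the function $U^q-V^q$ takes the
same value at the three distinct points $\cos(\xi_\ell\Delta_{i,i+1})$. If
$p\ne2$, Lemma~\ref{lem:rolle} gives $U=V$, which is \eqref{eq:pairs}.

If $p=2$, then \eqref{eq:p2} gives $a_ia_j=\ta_i\ta_j$ for all $i\ne j$, since
at most one of the numbers \eqref{eq:freq} is zero. For $k=2$ the rest of
\eqref{eq:pairs} is the equality of norms. For $k\ge3$ it follows from
$a_i^2=(a_ia_j)(a_ia_r)/(a_ja_r)$ with $i,j,r$ distinct. This proves the claim.

Replacing $\tx$ by $-\tx$ if necessary, we see from the products in
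\eqref{eq:pairs} that $a_i$ and $\ta_i$ have the same sign $\epsilon_i$ for
every $i$. If $|a_i|=|\ta_i|$ for even one $i$, the same products give $\ta=a$,
and we are done. Suppose this never happens. By \eqref{eq:pairs}, the pairs
$(a_i^2,a_{i+1}^2)$ and $(\ta_i^2,\ta_{i+1}^2)$ have the same sum and product,
so each is the other reversed. Hence there are positive numbers $\mu\ne\nu$
with
\begin{align*}
a&=(\epsilon_1\mu,\ \epsilon_2\nu,\ \epsilon_3\mu,\ \epsilon_4\nu,\ \dots),\\
\ta&=(\epsilon_1\nu,\ \epsilon_2\mu,\ \epsilon_3\nu,\ \epsilon_4\mu,\ \dots).
\end{align*}
The equality of norms forces $k$ to be even. If $k=2$, then
$\ta=\epsilon_1\epsilon_2(a_2,a_1)$, so $\tx$ is a reflection of $\pm x$.

\emph{Four spikes.} It remains to exclude $k\ge4$. For $(m,n)=(1,4)$ the right
side of \eqref{eq:key} is zero, so
$P_{1,4}(\xi_1)=\widetilde P_{1,4}(\xi_1)$. Expand both sides by \eqref{eq:P}.
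The sums of squares agree, as do all products $a_ra_{r'}$ with $r-r'$ odd. What
is left is
\begin{equation*}
2(\mu^2-\nu^2)\big(\epsilon_1\epsilon_3\cos(\xi_1\Delta_{1,3})
-\epsilon_2\epsilon_4\cos(\xi_1\Delta_{2,4})\big)=0 .
\end{equation*}
Since $\Delta_{1,3}\ne\Delta_{2,4}$, this contradicts the distinctness of the
numbers \eqref{eq:freq}.
\end{proof}

\section{Proofs of the Two Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:zeros}]
For $m\le n$, the double sum in \eqref{eq:P} extends $P_{m,n}$ to an entire
function. The extreme values $\pm\Delta_{m,n}$ of $v_r-v_{r'}$ each occur once,
with coefficient $a_ma_n$. Thus, uniformly in real $\xi$,
\begin{equation}\label{eq:growth}
|P_{m,n}(\xi+\ii y)|\sim|a_ma_n|\,e^{|y|\Delta_{m,n}}
\quad\text{as }|y|\to\infty .
\end{equation}
So the zeros of these finitely many functions are isolated and have bounded
imaginary parts. Their real parts therefore form a locally finite set, whose
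complement in $\mathbb{R}$ is a countable union of open intervals. It suffices
to treat one such interval $J$.

On the convex strip $J+\ii\mathbb{R}$, each $P_{m,n}$ with $m\le n$ has no
zeros, so it has a holomorphic logarithm that is real on $J$. Hence $P_{m,n}^q$
extends holomorphically from $J$ to the strip, with modulus $|P_{m,n}|^q$, and
$c_{i,j}$ extends by \eqref{eq:c}. The last three terms in \eqref{eq:c} belong
to blocks that are empty or have length less than $\Delta_{i,j}$. By
\eqref{eq:growth}, the first term dominates as $y\to\infty$, so the extension
is not identically zero. By the identity theorem, its zeros in $J$ are
isolated, and hence countable.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rolle}]
Both $U$ and $V$ are positive on $(-1,1)$, and $U',V'$ are nonzero constants.
By Rolle's theorem,
\begin{equation}\label{eq:rolle}
U'U^{q-1}=V'V^{q-1}
\end{equation}
at two distinct points of $(-1,1)$. Since $q\ne1$, the ratio $U/V$ takes the
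same value $\lambda>0$ at both. The affine function $U-\lambda V$ then has two
zeros, so $U=\lambda V$. Now \eqref{eq:rolle} reads $\lambda^q=1$, and
therefore $\lambda=1$.
\end{proof}

\section{Choosing the Frequencies}

The proofs are complete, and we end with three consequences for the design of
the measurements.

First, no randomness is needed in Theorem~\ref{thm:heights}. If
$\D(x)\subset h\mathbb{Z}$, then the frequencies
\begin{equation*}
(\xi_1,\xi_2,\xi_3)=\tfrac{\pi}{h}\big(\sqrt2,\sqrt3,\sqrt5\big)
\end{equation*}
avoid \eqref{eq:bad}, because $1,\sqrt2,\sqrt3,\sqrt5$ are linearly independent
over $\mathbb{Q}$. This one triple serves for every $p$ and every such signal.

Second, fix $x$ as in Theorem~\ref{thm:heights} and draw three independent
standard normal frequencies. Almost surely, the three functions $f_{\xi_\ell}$
alone determine $x$, up to the symmetries, among all signals $\tx$ with at most
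$k$ spikes. Indeed, if the functions agree, Theorems \ref{thm:support} and
\ref{thm:ramp} give $\D(x)\subseteq\D(\tx)$. Counting distances shows that the
two sets are equal and that $\tx$ has $k$ spikes. The slope of \eqref{eq:ramp}
near $s=0$ gives $\|\ta\|_p=\|a\|_p$, so Theorem~\ref{thm:heights} applies.

Third, a single random frequency is not enough in general. Take $p=1$,
$0<\eta<1$, $x=\delta_0+\delta_1$, and
$\tx=(1+\eta)\delta_0-(1-\eta)\delta_1$. By \eqref{eq:ramp},
$f_\xi[x]=f_\xi[\tx]$ whenever $\cos\xi=\eta^2/(2-\eta^2)$, and every $\xi$
with $0<\cos\xi<1$ satisfies this for some $\eta$. We do not know whether two
random frequencies always suffice.

\begin{thebibliography}{9}

\bibitem{BG}
A.~Bekir and S.~W. Golomb, ``There are no further counterexamples to
S.~Piccard's theorem,'' \emph{IEEE Trans. Inform. Theory}, vol.~53, no.~8,
pp.~2864--2867, 2007.

\bibitem{Laguerre}
E.~Laguerre, ``M\'emoire sur la th\'eorie des \'equations num\'eriques,''
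\emph{J. Math. Pures Appl.} (3), vol.~9, pp.~99--146, 1883.

\bibitem{Langer}
R.~E. Langer, ``On the zeros of exponential sums and integrals,''
\emph{Bull. Amer. Math. Soc.}, vol.~37, no.~4, pp.~213--239, 1931.

\bibitem{Mallat}
S.~Mallat, ``Group invariant scattering,'' \emph{Comm. Pure Appl. Math.},
vol.~65, no.~10, pp.~1331--1398, 2012.

\bibitem{PHIH}
M.~Perlmutter, J.~He, M.~Iwen, and M.~Hirn, ``A hybrid scattering transform for
signals with isolated singularities,'' in \emph{55th Asilomar Conference on
Signals, Systems, and Computers}, 2021. Theorem numbers refer to
arXiv:2110.04910.

\bibitem{RCLV}
J.~Ranieri, A.~Chebira, Y.~M. Lu, and M.~Vetterli, ``Phase retrieval for sparse
signals: Uniqueness conditions,'' arXiv:1308.3058, 2013.

\bibitem{Rota}
G.-C. Rota, ``On the foundations of combinatorial theory I. Theory of M\"obius
functions,'' \emph{Z. Wahrscheinlichkeitstheorie verw. Gebiete}, vol.~2,
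pp.~340--368, 1964.

\end{thebibliography}

\end{document}
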